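\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Switching sets that work for every coupling]
{Null controllability of a degenerate--nondegenerate parabolic system with switching control: switching sets that work for every time-dependent coupling}
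\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a heat equation and a degenerate equation with diffusion $x^\alpha$, $0<\alpha<2$, on $(0,1)$, coupled through bounded functions of time. The control acts on the first equation at the times of a measurable set $E$, and on the second at the times of its complement $F$. Liu, Wu and Yang left the null controllability of this system open. For control regions of positive measure that stay away from $x=1$, we prove that it is null controllable for every such coupling if and only if $E$ and $F$ alternate often enough, in the sense of an explicit condition of Brjuno type. The sufficiency holds for all control regions of positive measure, with bounded controls. For switching times $t_i\uparrow T$ it is enough that $\sum 2^{-i}\log(1/(t_{i+1}-t_i))<\infty$. For arbitrary measurable $E$ and $F$, we also obtain null controllability if they overlap in positive measure, or if the controlled equation feeds the other one on a set of times of positive measure.
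\end{abstract}

\maketitle

\section{Introduction}

A parabolic system with fewer controls than equations is usually controlled through its coupling, which is assumed not to vanish; see the survey \cite{survey}. Two weakly degenerate equations with different diffusions and an open control region were treated in \cite{AAHM}. Observability from measurable sets was proved for scalar equations in \cite{PW,AE,AEWZ}, and recently, for bounded space-time potentials and arbitrary space-time sets of positive measure, in \cite{Zhu,WZ}. For systems, one component was observed on a measurable set in \cite{EMZ}, for uniformly parabolic equations with time-independent analytic coefficients. Systems with constant matrices were studied in \cite{FWYZ} and characterized by a Kalman condition in \cite{CL}. These last two papers rely on an eigenbasis common to all the equations.

In a switching system only one actuator works at a time. The switching may be chosen by the controller, as in \cite{Zuazua,CES}, or imposed, as in \cite{LuZ}. Liu, Wu and Yang \cite{LWY} considered a control that is made to switch between a heat equation and a degenerate equation. They stated null controllability in two cases. In the first, both equations are controlled on the same measurable set of times. In the second, the control alternates along a sequence of intervals, and a coupling coefficient has a sign and is bounded away from zero on one of them. They left open the case of a measurable partition of the time interval \cite[Remark 1.6]{LWY} and that of measurable control regions \cite[Remark 1.7]{LWY}.

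We treat both questions. The main finding is that the switching itself can replace every hypothesis on the coupling. For control regions away from $x=1$, we determine exactly which partitions do so. We know of no earlier criterion of this kind for a switching system.

We first fix the notation. Let $T>0$, $I=(0,1)$ and $\alpha\in(0,2)$. The norm and inner product of $L^2(I)$, and of $\HH=L^2(I)^2$, are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is Lebesgue measure. Let $Av=v_{xx}$ on $H^2(I)\cap H^1_0(I)$. Let $\bar Av=(x^\alpha v_x)_x$, defined on the $v\in L^2(I)\cap H^1_{\rm loc}((0,1])$ with $x^{\alpha/2}v_x,\ (x^\alpha v_x)_x\in L^2(I)$, $v(1)=0$, and
\[
v(0)=0\quad\text{if }0<\alpha<1,\qquad (x^\alpha v_x)(0)=0\quad\text{if }1\le\alpha<2 .
\]
Throughout, $G_1,G_2\subset I$ are measurable sets of positive measure, $E,F\subset(0,T)$ are measurable, and $G_1\times E$ is disjoint from $G_2\times F$. For $a,b,c,d\in L^\infty(0,T;\R)$ we consider
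\begin{equation}\label{eq:main}
\begin{cases}
y_t=Ay+ay+bz+\chi_E\chi_{G_1}u, & (x,t)\in I\times(0,T),\\
z_t=\bar Az+cy+dz+\chi_F\chi_{G_2}u, & (x,t)\in I\times(0,T),\\
(y(0),z(0))=(y_0,z_0)\in\HH ,
\end{cases}
\end{equation}
with the boundary conditions above. The system is \emph{null controllable with $L^p$ controls} if for each $(y_0,z_0)$ some $u\in L^p(I\times(0,T))$ gives $y(T)=z(T)=0$.

We call $(E,F)$ a \emph{partition} if $F=(0,T)\setminus E$. For an interval $J$ put
\[
\mu(J)=\min\{|E\cap J|,\,|F\cap J|\}.
\]
Our condition on the switching is the following.
\begin{itemize}
\item[$(B)$] There are $R_0>0$ and open intervals $J_1,J_2,\ldots\subset(0,T)$, with gaps $\Delta_j:=\inf J_{j+1}-\sup J_j>0$, such that
\[
\sum_{j\ge1}2^{-j}\log\frac1{\Delta_j}<\infty,\qquad \mu(J_j)\ge\exp\big(-e^{R_02^j}\big)\quad\text{for all }j\ge1 .
\]
\end{itemize}
The series has the form of Brjuno's series in small divisor theory.

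\begin{theorem}\label{thm:main}
Let $(E,F)$ be a partition and let $1\notin\overline{G_1\cup G_2}$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $a,b,c,d\in L^\infty(0,T;\R)$, system \eqref{eq:main} is null controllable with $L^\infty$ controls.
\item[(ii)] For all $a,b,c,d\in L^\infty(0,T;\R)$, system \eqref{eq:main} is null controllable with $L^2$ controls.
\item[(iii)] Condition $(B)$ holds.
\end{itemize}
\end{theorem}

This follows from the next two theorems. The first also covers arbitrary $E$ and $F$ under the hypothesis
\begin{itemize}
\item[$(H)$] One of the sets $E\cap F$, $E\cap\{c\ne0\}$, $F\cap\{b\ne0\}$ has positive measure.
\end{itemize}

\begin{theorem}\label{thm:pos}
Let $a,b,c,d\in L^\infty(0,T;\R)$. Suppose either that $(E,F)$ is a partition satisfying $(B)$, or that $(H)$ holds. Then \eqref{eq:main} is null controllable, with controls satisfying
\[
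\|u\|_{L^\infty(I\times(0,T))}\le C(\|y_0\|+\|z_0\|),
\]
where $C$ does not depend on $(y_0,z_0)$.
\end{theorem}

For the negative result, let $\cQ$ be the set of pairs $(b,c)$ with $|b|\le\chi_E$ and $|c|\le\chi_F$. It is a complete metric space for the $L^1(0,T)$ distance.

\begin{theorem}\label{thm:neg}
Let $(E,F)$ be a partition for which $(B)$ fails, let $1\notin\overline{G_1\cup G_2}$, and let $a=d=0$. Then, for all $(b,c)$ in a dense $G_\delta$ subset of $\cQ$, system \eqref{eq:main} is not null controllable with $L^2$ controls.
\end{theorem}

For the segmented time intervals of \cite{LWY} this gives a simple test.

\begin{corollary}\label{cor}
Let $0=t_1<t_2<\cdots$ tend to $T$, let $E=\bigcup_i(t_{2i-1},t_{2i})$ and $F=(0,T)\setminus E$.
\begin{itemize}
\item[(1)] If $\sum_i2^{-i}\log\frac1{t_{i+1}-t_i}<\infty$, then \eqref{eq:main} is null controllable with $L^\infty$ controls for all $a,b,c,d\in L^\infty(0,T;\R)$.
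\item[(2)] Let $1\notin\overline{G_1\cup G_2}$. If $\sum_i2^{-i}\log\frac1{T-t_i}=\infty$, then for some $a,b,c,d\in L^\infty(0,T;\R)$ it is not null controllable with $L^2$ controls. The same is true for any partition with finitely many switching times.
\end{itemize}
\end{corollary}

For example, let $1\notin\overline{G_1\cup G_2}$ and $T-t_i=\exp(-2^ii^{-\beta})$ for large $i$. Then the system is null controllable for every coupling exactly when $\beta>1$.

The adjoint system of \eqref{eq:main} is
\begin{equation}\label{eq:adj}
\begin{cases}
-w_t=Aw+aw+cp,\\
-p_t=\bar Ap+bw+dp,\\
(w(T),p(T))\in\HH .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:obs}
Under the hypotheses of Theorem \ref{thm:pos}, there is $C>0$ such that all solutions of \eqref{eq:adj} satisfy
\[
\|w(0)\|+\|p(0)\|\le C\big(\|w\|_{L^1(G_1\times E)}+\|p\|_{L^1(G_2\times F)}\big).
\]
\end{theorem}

We add three remarks.

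\begin{remark}
The case $E=F$ of \cite[Theorem 1.1]{LWY} and the hypotheses $(H_1)$, $(H_2)$ of \cite[Theorem 1.2]{LWY} all imply $(H)$, so Theorem \ref{thm:pos} contains both controllability statements. We do not use the proofs given there. They pair the $i$th eigenfunction of $A$ with the $i$th eigenfunction of $\bar A$ and treat the resulting planes as invariant. Since the two operators have different eigenfunctions, this invariance fails unless $b=c=0$. Also, \cite[Theorem 1.5]{LWY} is printed without $(H_1)$ or $(H_2)$; Corollary \ref{cor}(2) shows that it needs an additional hypothesis.
\end{remark}

\begin{remark}
Some restriction on $G_1,G_2$ is needed in Theorem \ref{thm:neg}. Take $G_1=G_2=I$ and any partition with $|E|,|F|>0$. For $(b,c)\in\cQ$, the terms $cp$ and $bw$ in \eqref{eq:adj} are then observed directly, and the energy estimate gives $L^2$ observability. We do not claim that $1\notin\overline{G_1\cup G_2}$ is the weakest possible restriction.
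\end{remark}

\begin{remark}
The weights $2^{-j}$ have the following origin. Suppose that a solution of \eqref{eq:adj} has size $e^L$ near a switch and observation at most $1$. Both components are seen near the switch, and this forces a decay rate of about $L^2$. At distance $\Delta$ the logarithm of the size is therefore about $\Delta L^2$. Under $(B)$ this squaring goes on forever, which is impossible for an $L^2$ solution. If $(B)$ fails, we build a solution that passes from one component to the other at each relevant switch and is almost unobserved. This can be done because $A$ and $\bar A$ impose different compatibility conditions at $x=1$.
\end{remark}

Section 2 collects the tools. Section 3 proves Theorems \ref{thm:obs} and \ref{thm:pos}. Section 4 proves Theorem \ref{thm:neg}, and then Theorem \ref{thm:main} and Corollary \ref{cor}.

\section{Notation and auxiliary results}

We reverse time and remove the diagonal terms. Put $A_1=A$, $A_2=\bar A$, $\alpha_1=0$, $\alpha_2=\alpha$, $E_1=T-E$, $E_2=T-F$, and $i'=3-i$ for $i=1,2$. The functions
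\[
u_1(t)=e^{-\int_{T-t}^Ta}\,w(T-t),\qquad u_2(t)=e^{-\int_{T-t}^Td}\,p(T-t)
\]
solve
\begin{equation}\label{eq:U}
\partial_tu_i=A_iu_i+q_i(t)u_{i'},\qquad i=1,2 .
\end{equation}
Here $q_1(t)$ and $q_2(t)$ are $c(T-t)$ and $b(T-t)$ multiplied by positive bounded factors, which equal $1$ if $a=d=0$. We write \eqref{eq:U} as $U'=\cA U+\cB_qU$ with $U=(u_1,u_2)$ and $\cA=\operatorname{diag}(A_1,A_2)$. With $M=\max_i\|q_i\|_\infty$ we have $\|U(t)\|\le e^{M(t-s)}\|U(s)\|$ for $s\le t$.

From now on $\mu(J)=\min_i|E_i\cap J|$. In $(B)$, the interval $J_{j+1}$ now lies to the \emph{left} of $J_j$, at distance $\Delta_j$. Condition $(H)$ says that $E_1\cap E_2$ or one of the sets $E_i\cap\{q_i\ne0\}$ has positive measure. The letters $c$ and $C$ will denote positive constants that may change from line to line. We put $I_\delta=[\delta,1-\delta]$.

The operator $-A_i$ is self-adjoint and is associated with the form $\int_Ix^{\alpha_i}v_x^2$; see \cite{CMV}. The form domain $\cV_i$ consists of the $v\in L^2(I)\cap H^1_{\rm loc}((0,1])$ for which this integral is finite, $v(1)=0$, and also $v(0)=0$ if $\alpha_i<1$. The spectrum is discrete and the $j$th eigenvalue is at least $cj^2$; see \cite{BP}. Let $\lambda_*>0$ be the least eigenvalue of $-\cA$. Let $P^i_\Lambda$ be the spectral projection of $-A_i$ on the eigenvalues at most $\Lambda^2$.

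We quote three known results. The first is in \cite{LR,LZ} for $i=1$, and is the main theorem of Buffe, Phung and Slimani \cite{BPS} for $i=2$.

\begin{lemma}\label{lem:spec}
For each nonempty open $\omega\subset I$ there is $C$ such that $\|P^i_\Lambda v\|\le e^{C\Lambda}\|P^i_\Lambda v\|_{L^2(\omega)}$ for $i=1,2$, $\Lambda\ge1$ and $v\in L^2(I)$.
\end{lemma}

The second is the Davies--Gaffney estimate \cite{Davies}. It holds with the Euclidean distance because $x^{\alpha_i}\le1$.

\begin{lemma}\label{lem:DG}
For measurable $X,Y\subset I$ and $t>0$, $\|\chi_Xe^{tA_i}(\chi_Yv)\|\le e^{-\operatorname{dist}(X,Y)^2/(4t)}\|v\|$.
\end{lemma}

The third is propagation of smallness for analytic functions \cite{Vessella,AE,AEWZ}.

\begin{lemma}\label{lem:small}
Let $X$ be a compact interval, and let $|f^{(k)}|\le M_0\,k!\,(\varrho|X|)^{-k}$ on $X$ for all $k\ge0$. If $Y\subset X$ has positive measure, then
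\[
\sup_X|f|\le CM_0^{1-\theta}\Big(\frac1{|Y|}\int_Y|f|\Big)^\theta,
\]
where $C$ and $\theta\in(0,1)$ depend only on $\varrho$ and $|Y|/|X|$.
\end{lemma}

Solutions of \eqref{eq:U} need not be analytic in $t$, but they are analytic in $x\in I$. We quantify this with the parameter trick of Angenent \cite{Angenent}.

\begin{lemma}\label{lem:an}
There are $C,\kappa>0$ with the following property. Let $U$ solve \eqref{eq:U}, let $0<h\le\min\{t,1\}$, and put $\cM=e^{C/h}\|U(t-h)\|$ and $\psi(x)=x(1-x)$. Then
\begin{equation}\label{eq:an}
|\partial_x^kU(x,t)|\le\cM\,C^kk!\,\psi(x)^{-k-1/2}\qquad(x\in I,\ k\ge0).
\end{equation}
Moreover, for $G\in\{G_1,G_2,I_{1/4}\}$, $0<\delta\le1/4$ and $i=1,2$,
\begin{equation}\label{eq:prop}
\|u_i(t)\|_{C^2(I_\delta)}\le C\delta^{-3}\cM^{1-\delta^\kappa}\|u_i(t)\|_{L^1(G)}^{\delta^\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1.} Translate time so that $t=h$. By density we may assume $U(0)\in\cV:=\cV_1\times\cV_2$. Then $U\in H^1(0,h;\HH)\cap L^2(0,h;\cD(\cA))$. For a small parameter $\zeta$ put
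\[
\Phi(x,s)=x+\zeta\,\frac sh\,\psi(x),\qquad0\le s\le h .
\]
For real $\zeta$, $\Phi(\cdot,s)$ is a smooth diffeomorphism of $[0,1]$. Composition with it preserves $\cV$, and so does multiplication by a smooth function. Hence $Y(x,s)=U(\Phi(x,s),s)$ satisfies $Y(0)=U(0)$ and
\begin{equation}\label{eq:Y}
\langle\partial_sY_i,\varphi\rangle+\int_I\Big[\frac{\Phi^{\alpha_i}}{\Phi_x}\,\partial_xY_i\,\partial_x\Big(\frac{\bar\varphi}{\Phi_x}\Big)-\frac{\Phi_s}{\Phi_x}\,\partial_xY_i\,\bar\varphi\Big]dx=q_i\langle Y_{i'},\varphi\rangle,\qquad\varphi\in\cV_i .
\end{equation}

Write $\Phi^{\alpha_i}=x^{\alpha_i}(1+\zeta s(1-x)/h)^{\alpha_i}$, and note that $|\Phi_s|\le|\zeta|x^{\alpha_i/2}/h$. So the integral in \eqref{eq:Y} is a bounded form on the complexified space $\cV_i$, and it is holomorphic in $\zeta$ for $|\zeta|<2\zeta_0$, where $\zeta_0$ is a small absolute constant. Its real part at $\varphi=Y_i$ is at least
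\[
\tfrac14\|x^{\alpha_i/2}\partial_xY_i\|^2-Ch^{-2}\|Y_i\|^2 .
\]
By Lions' theorem, the Cauchy problem for \eqref{eq:Y} defines an isomorphism from $L^2(0,h;\cV)\cap H^1(0,h;\cV')$ onto $L^2(0,h;\cV')\times\HH$. This isomorphism is holomorphic in $\zeta$, and hence so is its inverse.

Thus $\zeta\mapsto U(\cdot+\zeta\psi,h)\in\HH$ extends holomorphically to $|\zeta|<2\zeta_0$. The energy estimate bounds the extension by $e^{C/h}\|U(0)\|$. Its $k$th derivative at $0$, computed in distributions, is $\psi^k\partial_x^kU(h)$. Cauchy's inequalities give
\[
\|\psi^k\partial_x^kU(h)\|\le k!\,\zeta_0^{-k}e^{C/h}\|U(0)\| .
\]
Sobolev's inequality on the interval of length $\psi(x)/2$ centered at $x$ now gives \eqref{eq:an}.

{\it Step 2.} We may assume $\cM>0$ and $\epsilon:=\|u_i(t)\|_{L^1(G)}/\cM\le1$. Fix $k_0\ge2$ with $|G\cap I_{2^{-k_0}}|>0$, and let $k_1=\max\{k_0,\lceil\log_2(1/\delta)\rceil\}$. For $k_0\le k\le k_1$ put
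\[
m_k=\delta^{1/2}\cM^{-1}\sup_{I_{2^{-k}}}|u_i(t)| .
\]
Apply Lemma \ref{lem:small} first on $I_{2^{-k_0}}$. Then apply it with $X=[2^{-k-1},2^{-k+1}]$ and $Y=[2^{-k},2^{-k+1}]$, and with their mirror images. By \eqref{eq:an} we get $m_{k_0}\le C\epsilon^\theta$ and $m_{k+1}\le Cm_k^\theta$, with $C$ and $\theta\in(0,1)$ independent of $k$ and $\delta$. Since $k_1-k_0+1\le\log_2(1/\delta)$,
\[
\sup_{I_\delta}|u_i(t)|\le C\delta^{-1/2}\cM\,\epsilon^{\delta^{\kappa'}},\qquad\kappa'=\log_2(1/\theta).
\]
Finally use $\|f\|_{C^2}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^4}^{1/2}$ on $I_\delta$, together with \eqref{eq:an}. This gives \eqref{eq:prop} for every $\kappa\ge\kappa'+1$.
\end{proof}

\section{Observability and null controllability for measurable switching sets}

\subsection{Some observability results}

The coupling does not preserve the spectral subspaces of $\cA$, so the high frequencies do not decay on their own. We use instead the Dirichlet quotient, as in \cite{BT}, and the associated variance:
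\[
N=\frac{\|(-\cA)^{1/2}U\|^2}{\|U\|^2}\ge\lambda_*,\qquad V=\frac{\|(\cA+N)U\|^2}{\|U\|^2}.
\]
The variance of a local Gaussian frequency is exploited in a related way in \cite{WZ}.

\begin{lemma}\label{lem:N}
If $U$ solves \eqref{eq:U} and does not vanish on $[0,\tau]$, then $N$ is locally absolutely continuous on $(0,\tau]$ and, almost everywhere,
\[
|(\log\|U\|)'+N|\le M,\qquad N'\le-V+M^2 .
\]
\end{lemma}

\begin{proof}
Away from $t=0$, $U$ belongs to $H^1(\HH)\cap L^2(\cD(\cA))$. The first bound follows from the energy identity. Since $\langle(\cA+N)U,U\rangle=0$,
\[
N'=-\frac{2\langle(\cA+N)U,U'\rangle}{\|U\|^2}=-2V-\frac{2\langle(\cA+N)U,\cB_qU\rangle}{\|U\|^2}\le-2V+2M\sqrt V\le-V+M^2 .\qedhere
\]
\end{proof}

The next lemma is a resolvent estimate of Hautus type (compare \cite{Miller}), proved with a Rellich multiplier. It shows that $V/N$ is large when $U$ is concentrated near the endpoints.

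\begin{lemma}\label{lem:Hautus}
For $i=1,2$, $v\in\cD(A_i)$, $\lambda>0$ and $0<\delta\le1/8$,
\[
\lambda\|v\|^2\le C\delta^{2-\alpha}\|(A_i+\lambda)v\|^2+C(\lambda+\delta^{-4})\|v\|_{C^1(I_\delta)}^2 .
\]
\end{lemma}

\begin{proof}
Suppose first that $v$ is supported within $2\delta$ of a point $x_0\in\{0,1\}$. Put $g=(A_i+\lambda)v$, $\cE=\int x^{\alpha_i}v_x^2$ and $Xv=(x-x_0)v_x+v/2$. Integration by parts gives
\[
\langle v,Xv\rangle=0,\qquad-\langle g,Xv\rangle=\cE-\frac{\alpha_i}2\int_I(x-x_0)x^{\alpha_i-1}v_x^2\ge\Big(1-\frac\alpha2\Big)\cE .
\]
The boundary terms are bounded by $|x-x_0|(x^{\alpha_i}v_x^2+v^2)$. They tend to zero along a sequence $x\to x_0$, because $x^{\alpha_i}v_x^2+v^2$ is integrable.

The first identity gives $\|v\|\le2\|(x-x_0)v_x\|$. Hence $\|v\|+\|Xv\|\le C\delta^{1-\alpha/2}\cE^{1/2}$. The second then gives $\cE\le C\delta^{2-\alpha}\|g\|^2$, and so
\[
\lambda\|v\|^2=\cE+\langle g,v\rangle\le C\delta^{2-\alpha}\|g\|^2 .
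\]

For general $v$, apply this at each endpoint to $\chi v$, where the cutoff $\chi$ equals $1$ within $\delta$ of $x_0$ and $0$ beyond $2\delta$. The commutator $[A_i,\chi]v$ is bounded by $C\delta^{-2}\|v\|_{C^1(I_\delta)}$.
\end{proof}

When $(H)$ holds, we fix a set $S\subset(0,T)$ of positive measure of one of two kinds.
\begin{itemize}
\item[(S1)] $S=E_1\cap E_2$.
\item[(S2)] $S\subset E_i\cap(0,T-c_0)$ for some $i$ and some $c_0>0$, and for all $t\in S$ and $0<r\le c_0$,
\[
\Big|\int_t^{t+r}q_i\Big|\ge c_0r,\qquad|E_i\cap(t+r/2,t+r)|\ge r/4 .
\]
\end{itemize}
Such a set exists. Indeed, by Lebesgue's differentiation theorem, almost every point of $E_i\cap\{q_i\ne0\}$ satisfies (S2) with $c_0=1/k$ for some integer $k$.

Let $0<\sigma<\tau\le T$. We call $(\sigma,\tau)$ \emph{$(\ell,L)$-admissible} in either of the following cases:
\begin{itemize}
\item $(H)$ holds and $|S\cap(\sigma+2\ell,\tau-\ell)|\ge\ell$;
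\item $(H)$ fails, $(E_1,E_2)$ is a partition, and $\mu((\sigma+3\ell,\tau))\ge e^{-L/4}$.
\end{itemize}

\begin{proposition}\label{prop:square}
Let $m=2+2\kappa/(2-\alpha)$. There is $L_*\ge e$ with the following property. Let $0<\ell\le1$, $L\ge L_*$ and $\beta=\ell/\log L$, and assume $L\beta^{m+1}\ge1$. Let $(\sigma,\tau)$ be $(\ell,L)$-admissible. If a solution of \eqref{eq:U} satisfies
\begin{equation}\label{eq:norm}
\sum_{i=1}^2\|u_i\|_{L^1(G_i\times E_i)}\le1
\end{equation}
and $\|U\|\ge e^L$ on $[0,\tau]$, then $\|U\|\ge\exp(L^2\beta^{2m+1})$ on $[0,\sigma]$.
\end{proposition}

\begin{proof}
The constants below do not depend on $\ell,L,\sigma,\tau$ or $U$. Taking $L_*$ large makes $\beta$ as small as we need. Put $\nu=L\beta^m$, so that $1/\beta\le\nu\le\beta^2L$ and $1/L\le1/\nu\le\ell/2$.

It suffices to prove that $N(\sigma+\ell)\ge\nu^2$. Indeed, Lemma \ref{lem:N} then gives $N\ge\nu^2-M^2$ on $(\sigma,\sigma+\ell)$. Hence $\log\|U(t)\|\ge L+\ell\nu^2-C\ge\beta\nu^2$ for $t\le\sigma$. So we assume $N(\sigma+\ell)<\nu^2$ and seek a contradiction.

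{\it Step 1. Each component is locally small when it is observed.}
By Lemma \ref{lem:N}, $N\le2\nu^2$ on $[\sigma+\ell,\tau]$. Therefore
\begin{equation}\label{eq:comp}
\|U(t')\|\le e^{C\nu}\|U(t)\|\qquad\text{if }t,t'\in[\sigma+\ell,\tau],\ |t-t'|\le1/\nu .
\end{equation}
For $t\in W:=(\sigma+3\ell/2,\tau)$, Lemma \ref{lem:an} with $h=1/\nu$ thus holds with $e^{C\nu}\|U(t)\|$ in place of $\cM$.

Let $Z$ be the set of $t$ such that, for some $i$, $t\in E_i$ and $\|u_i(t)\|_{L^1(G_i)}>e^{L/2}$. By \eqref{eq:norm}, $|Z|\le e^{-L/2}$. Since $\|U(t)\|\ge e^L$, estimate \eqref{eq:prop} with $\delta=1/8$ gives $c_1\in(0,1/4)$ such that
\begin{equation}\label{eq:loc}
\|u_i(t)\|_{C^2(I_{1/8})}\le e^{-c_1L}\|U(t)\|\qquad\text{for }t\in(E_i\cap W)\setminus Z .
\end{equation}

In Steps 2--4 we find a set $S'\subset W$ with $|S'|\ge\ell/2$ on which both components are small:
\begin{equation}\label{eq:both}
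\|U(t)\|_{L^2(I_{1/4})}\le e^{-c\beta L}\|U(t)\|\qquad\text{for }t\in S' .
\end{equation}

{\it Step 2. The case where $(H)$ holds.}
Take $S'=(S\cap(\sigma+2\ell,\tau-\ell))\setminus Z$. In case (S1), \eqref{eq:both} follows from \eqref{eq:loc}.

In case (S2), let $t\in S'$ and $r=e^{-c_1L/2}$. Since $r/4>|Z|$, there is $t'\in(E_i\cap(t+r/2,t+r))\setminus Z$. By \eqref{eq:an} and \eqref{eq:comp}, the $x$-derivatives of $U$ of order at most four are bounded by $e^{C\nu}\|U(t)\|$ on $I_{1/4}\times[t,t']$. By the equations, $A_iu_i$ and $u_{i'}$ are Lipschitz in time there, with a constant of the same form. Integrating the $i$th equation, we get on $I_{1/4}$
\[
\Big|u_i(t')-u_i(t)-(t'-t)A_iu_i(t)-u_{i'}(t)\int_t^{t'}q_i\Big|\le r^2e^{C\nu}\|U(t)\| .
\]
Now (S2) and \eqref{eq:loc} give $|u_{i'}(t)|\le e^{C\nu}(e^{-c_1L}/r+r)\|U(t)\|$ on $I_{1/4}$. This proves \eqref{eq:both}.

{\it Step 3. If $(H)$ fails, both sets meet every short interval.}
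Now $(E_1,E_2)$ is a partition, and $q_i=0$ almost everywhere outside $E_{i'}$. Put $\eta=e^{-L/4}$ and $h=1/(\beta L)$. Then $|Z|<\eta$ and $2h\le1/\nu$. We claim that
\begin{equation}\label{eq:mixed}
\mu((t_0-2h,t_0))\ge\eta\qquad\text{for all }t_0\in(\sigma+2\ell,\sigma+3\ell).
\end{equation}
Suppose instead that $|E_i\cap(t_0-2h,t_0)|<\eta$ for some such $t_0$ and some $i$. By admissibility there is $t_1\le\tau$ with $|E_i\cap(t_0,t_1)|=\eta$. Choose $t\in(E_i\cap(t_0,t_1))\setminus Z$. Then $(t-2h,t]\subset W$ and
\begin{equation}\label{eq:quiet}
|E_i\cap(t-2h,t)|\le2\eta .
\end{equation}

We use the following fact twice. Fix $c\in(0,1]$. If $L_*$ is large, then for $s\in(t-h,t]$ and $k=1,2$,
\begin{equation}\label{eq:impl}
\begin{split}
\|u_k(s)\|_{L^2(I_{1/4})}+\int_{s-h}^s\|q_ku_{k'}\|&\le e^{-cL}\|U(t)\|\\
\Longrightarrow\qquad\|u_k(s)\|&\le2e^{-cL/2}\|U(t)\| .
\end{split}
\end{equation}
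Indeed, Lemma \ref{lem:spec} gives $\|v\|\le e^{C_1\Lambda}(\|v\|_{L^2(I_{1/4})}+\|(1-P^k_\Lambda)v\|)$. Duhamel's formula gives
\[
\|(1-P^k_\Lambda)u_k(s)\|\le e^{-h\Lambda^2}\|U(s-h)\|+\int_{s-h}^s\|q_ku_{k'}\| .
\]
Take $\Lambda=cL/(2C_1)$. For small $\beta$ we have $h\Lambda^2\ge2L$, and \eqref{eq:impl} follows from \eqref{eq:comp}.

By \eqref{eq:quiet} and \eqref{eq:comp},
\[
\int_{t-2h}^t\|q_{i'}u_i\|\le2M\eta\,e^{C\nu}\|U(t)\| .
\]
So \eqref{eq:loc} and \eqref{eq:impl} give $\|u_{i'}(s)\|\le e^{-cL}\|U(t)\|$ for $s\in(E_{i'}\cap(t-h,t))\setminus Z$. The other points of $(t-h,t)$ have measure at most $3\eta<h$. Use \eqref{eq:comp} at those points, and Duhamel's formula from one good time $s$ up to $t$. With a smaller $c$ we get
\[
\|u_{i'}(t)\|+\int_{t-h}^t\|u_{i'}\|\le e^{-cL}\|U(t)\| .
\]
Since $t\in E_i\setminus Z$, we can now apply \eqref{eq:loc} and \eqref{eq:impl} with $k=i$ and $s=t$. Altogether $\|U(t)\|\le Ce^{-cL}\|U(t)\|$, which is impossible. This proves \eqref{eq:mixed}.

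{\it Step 4. Proof of \eqref{eq:both} when $(H)$ fails.}
Take $S'=(\sigma+2\ell,\sigma+3\ell)$. Let $t\in S'$ and $i\in\{1,2\}$. By \eqref{eq:mixed} there is $t'\in(E_i\cap(t-2h,t))\setminus Z$, and
\[
u_i(t)=e^{(t-t')A_i}u_i(t')+\int_{E_{i'}\cap(t',t)}q_i(s)e^{(t-s)A_i}u_{i'}(s)\,ds .
\]
By Lemma \ref{lem:DG}, $\|e^{sA_i}v\|_{L^2(I_{1/4})}\le\|v\|_{L^2(I_{1/8})}+e^{-c/h}\|v\|$ for $0\le s\le2h$. Estimate \eqref{eq:loc} applies to $u_i(t')$, and to $u_{i'}(s)$ in the integral when $s\notin Z$. Hence
\[
\|u_i(t)\|_{L^2(I_{1/4})}\le e^{C\nu}\big(e^{-c_1L}+|Z|+e^{-c\beta L}\big)\|U(t)\| .
\]
Since $\nu\le\beta^2L$, this gives \eqref{eq:both}.

{\it Step 5. The contradiction.}
Let $\delta=\beta^{2/(2-\alpha)}$. By the choice of $m$, $\beta L\delta^\kappa=\nu/\beta$. For $t\in S'$, estimates \eqref{eq:both} and \eqref{eq:prop} give
\[
\|U(t)\|_{C^2(I_\delta)}\le C\delta^{-3}e^{C\nu-c\nu/\beta}\|U(t)\|\le C\delta^{-3}e^{-1/\beta}\|U(t)\|\le\delta^3\|U(t)\| .
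\]
Apply Lemma \ref{lem:Hautus} to both components with $\lambda=N(t)$. For almost every $t\in S'$ we get $N\le C\beta^2V+C(N+\delta^{-4})\delta^6$. Since $N\ge\lambda_*$, it follows that $V\ge c\beta^{-2}N$ there.

Now integrate $(\log N)'\le-V/N+M^2/\lambda_*$ over $(\sigma+\ell,\tau)$. As $N(\sigma+\ell)<\nu^2\le L^2$, we find
\[
\log\lambda_*-2\log L\le C-c\,\ell\beta^{-2}\le C-c\log^2L .
\]
This is false for large $L$.
\end{proof}

\subsection{Observability inequality and null controllability}

We iterate Proposition \ref{prop:square}. The iteration takes the place of the telescoping series of \cite{PW,AEWZ}.

\begin{proof}[Proof of Theorem \ref{thm:obs}]
{\it Step 1.} We construct times $T\ge s_1>s_2>\cdots>0$, numbers $\ell_j\in(0,1]$ with $\sum2^{-j}\log(1/\ell_j)<\infty$, and $R_1\ge1$, such that $(s_{j+1},s_j)$ is $(\ell_j,L)$-admissible whenever $L\ge e^{R_12^j}$.

If $(H)$ holds, choose $s_j$ with $|S\cap(0,s_j)|=2^{1-j}|S|$. Take $\ell_j=\min\{1,2^{-j-2}|S|\}$ and $R_1=1$.

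If $(H)$ fails, then $(E_1,E_2)$ is a partition satisfying $(B)$. Take $s_j=\sup J_j$, $\ell_j=\min\{1,\Delta_j/3\}$ and $R_1=R_0+1$. Then $J_j\subset(s_{j+1}+3\ell_j,s_j)$, and $\mu(J_j)\ge e^{-L/4}$ for $L\ge e^{R_12^j}$.

{\it Step 2.} Choose $R\ge\max\{R_1,\log L_*\}$ so large that
\begin{equation}\label{eq:R}
(2m+1)\sum_{j\ge1}2^{-j}\log\frac{2^{j+1}R}{\ell_j}\le R .
\end{equation}
Put $L_1=e^{4R}$, $\beta_j=\ell_j/\log L_j$ and $L_{j+1}=L_j^2\beta_j^{2m+1}$. The numbers $x_j=2^{-j}\log L_j$ satisfy
\[
x_1=2R,\qquad x_{j+1}=x_j-(2m+1)2^{-j-1}\log(1/\beta_j).
\]
By induction and \eqref{eq:R}, $R\le x_j\le2R$ and $1\le1/\beta_j\le2^{j+1}R/\ell_j$ for all $j$. In particular $L_j\ge e^{R2^j}$, and \eqref{eq:R} also gives $L_j\beta_j^{m+1}\ge1$.

Suppose that $U$ satisfies \eqref{eq:norm} and $\|U(T)\|\ge e^{L_1+MT}$. Then $\|U\|\ge e^{L_1}$ on $[0,s_1]$. By Proposition \ref{prop:square} and induction, $\|U\|\ge e^{L_j}$ on $[0,s_j]$ for every $j$. This is absurd at $t=0$. Hence \eqref{eq:norm} implies $\|U(T)\|<e^{L_1+MT}$. The theorem follows by homogeneity, on returning to $(w,p)$.
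\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
For a solution of \eqref{eq:adj} put $\Theta=\chi_{G_1\times E}\,w+\chi_{G_2\times F}\,p$. Solutions of \eqref{eq:main} satisfy
\begin{equation}\label{eq:dual}
\langle y(T),w(T)\rangle+\langle z(T),p(T)\rangle=\langle y_0,w(0)\rangle+\langle z_0,p(0)\rangle+\int_0^T\!\!\int_Iu\,\Theta .
\end{equation}
The two terms of $\Theta$ have disjoint supports. So, by Theorem \ref{thm:obs}, the map $\Theta\mapsto-\langle y_0,w(0)\rangle-\langle z_0,p(0)\rangle$ is a well-defined functional on a subspace of $L^1(I\times(0,T))$, of norm at most $C(\|y_0\|+\|z_0\|)$. By the Hahn--Banach theorem it is represented by some $u\in L^\infty$ with the same bound. For this $u$, \eqref{eq:dual} gives $y(T)=z(T)=0$.
\end{proof}

\section{Lack of null controllability and segmented time intervals}

In Sections 4.1 and 4.2, $(E_1,E_2)$ is a partition and $G_1\cup G_2\subset(0,1-2\rho_0)$, with $0<\rho_0<1/4$.

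\subsection{Some results on almost unobserved states}

For $0<\rho<\rho_0$, let $\cH_k$ be the set of holomorphic functions $\phi$ on the complex disc $|x-1|<\rho$ such that $|\phi|\le1$ and $(A_k^l\phi)(1)=0$ for all $l\ge0$. Here $A_k$ acts as a differential expression. For $f\in L^2(I)$ vanishing outside $(1-\rho,1)$, put
\[
[f]_k=\sup_{\phi\in\cH_k}\Big|\int f\phi\,dx\Big| .
\]

\begin{lemma}\label{lem:semi}
One can choose $\rho$ so that, for all such $f$, for $k=1,2$ and $0<t\le T$,
\[
\|e^{tA_k}f\|\le Ce^{C/t}[f]_k,\qquad\|e^{tA_k}f\|_{L^2(G_k)}\le C[f]_k .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a normalized eigenfunction of $-A_k$ with eigenvalue $\lambda$. It solves an ordinary differential equation with holomorphic coefficients, so it extends to $|x-1|<1$. Also $(A_k^l\varphi)(1)=0$ for all $l$. Since $\|x^{\alpha_k}\varphi_x\|\le\sqrt\lambda$ and $\|(x^{\alpha_k}\varphi_x)_x\|=\lambda$, we have $|\varphi_x(1)|\le\sqrt\lambda+\lambda$. Gronwall's lemma for $(\sqrt\lambda\,\varphi,x^{\alpha_k}\varphi_x)$, along rays from $1$, gives $|\varphi|\le Ce^{C\sqrt\lambda}$ on $|x-1|\le1/2$.

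Let $\|v\|=1$ and $\phi=e^{tA_k}v$. Summing the eigenfunction expansion, we see that $\phi$ is holomorphic and bounded by $Ce^{C/t}$ on $|x-1|<1/2$, and that $(A_k^l\phi)(1)=0$ for all $l$. Since $\langle e^{tA_k}f,v\rangle=\int f\phi$, the first estimate follows for any $\rho$.

Now let $v$ vanish outside $G_k$, and put $X=[1-\rho_0,1]$. Lemma \ref{lem:DG} gives $\|\phi\|_{L^2(X)}\le e^{-c/t}$. Moreover $\|\phi_x\|_{L^2(X)}\le Ct^{-1/2}$ and $\phi(1)=0$. Hence $|\phi|\le Ce^{-c/t}$ on $X$, with a smaller $c$. Let $\vartheta$ be the harmonic measure of $X$ in $\{|x-1|<1/2\}\setminus X$. The two-constants theorem gives
\[
|\phi(x)|\le C\exp\big([C(1-\vartheta(x))-c\,\vartheta(x)]/t\big).
\]
The tip of a slit is a regular boundary point, so $\vartheta(x)\to1$ as $x\to1$. Thus $|\phi|\le C$ on a disc $|x-1|<\rho$ independent of $t$ and $v$. The second estimate follows by duality.
\end{proof}

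We fix this $\rho$. The next lemma says that the compatibility conditions of the two operators together determine all derivatives at $x=1$. Here we need $\alpha\ne0$.

\begin{lemma}\label{lem:jet}
There is $C$ such that, for $n\ge2$ and $\phi$ smooth near $1$,
\[
\max_{j\le2n}|\phi^{(j)}(1)|\le n^{Cn}\max_{k=1,2}\ \max_{0\le l\le n}|(A_k^l\phi)(1)| .
\]
\end{lemma}

\begin{proof}
We start from the identity
\[
A_2(x^\theta\partial^j)=x^{\theta+\alpha}\partial^{j+2}+(2\theta+\alpha)x^{\theta+\alpha-1}\partial^{j+1}+\theta(\theta+\alpha-1)x^{\theta+\alpha-2}\partial^j .
\]
By induction, $A_2^l=\sum_{j=0}^{2l}c_{l,j}\,x^{\alpha l-2l+j}\partial^j$, with $c_{l,2l}=1$ and $c_{l,2l-1}=\alpha l^2$. The exponents of $x$ have modulus at most $2l$. So, for $l<n$, passing from $l$ to $l+1$ multiplies $\sum_j|c_{l,j}|n^{2j}$ by at most $n^4+4n^3+4n^2=n^4(1+2/n)^2$. Hence this sum is at most $e^4n^{4l}$ for $l\le n$.

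Assume that $|(A_k^l\phi)(1)|\le1$ for $k=1,2$ and $l\le n$. Put $X_l=\max_{j\le2l}n^{-2j}|\phi^{(j)}(1)|$, so that $X_0\le1$. Since $A_1^l=\partial^{2l}$, for $1\le l\le n$ we have
\[
|\phi^{(2l)}(1)|\le1,\qquad\alpha l^2|\phi^{(2l-1)}(1)|\le2+e^4n^{4l}X_{l-1}.
\]
Therefore $X_l\le Cn^2\max\{1,X_{l-1}\}$, and the lemma follows.
\end{proof}

There is an absolute constant $K_0\ge1$ such that, for all integers $\nu\ge1$ and real polynomials $Q$ of degree at most $\nu$,
\begin{equation}\label{eq:poly}
\sup_{\xi\in\mathbb C,\ |\xi|\le3}|Q(\xi)|^2\le K_0^\nu\int_{-1}^1(1-\xi^2)^{2\nu}Q(\xi)^2\,d\xi .
\end{equation}
To see this, expand $Q$ in the Legendre polynomials of $[-1/2,1/2]$, where the weight is at least $(3/4)^{2\nu}$. We put
\[
K=200K_0,\qquad r=\rho K^{-4}/3,\qquad\omega=(1-3r,1-r).
\]
Functions in $L^2(\omega)$ are extended by zero. Note that $G_1\cup G_2\subset I\setminus\omega$.

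We call $g\in L^2(I)$ an \emph{$(L,k)$-packet} if
\[
g=P^k_Lg,\qquad\|g\|\le e^L,\qquad\|e^{-tA_k}g\|_{L^2(I\setminus\omega)}\le1/L\quad\text{for }0\le t\le2/L .
\]
The backward flow makes sense here because $g$ is a finite sum of eigenfunctions.

The following proposition replaces a state $f$ by one that evolves like $f$ under one operator and like $0$ under the other.

\begin{proposition}\label{prop:packet}
For every large integer $n$ there are $L(n)\in[n,Cn\log n]$ and $\gamma\in[e^{-L(n)},e^{-n}]$ with the following property. Let $i\in\{1,2\}$ and $f\in L^2(\omega)$ with $\|f\|\le e^n$. Then there is $\tilde f\in L^2(\omega)\cap\cD(A_1)\cap\cD(A_2)$, with $\|\tilde f\|\le e^{L(n)}$, such that:
\begin{itemize}
\item[(a)] $[\tilde f-f]_i\le e^{-n}$, $\ [\tilde f/\gamma]_{i'}\le e^{-n}$, and $\gamma\|A_k\tilde f\|\le e^{-n}$ for $k=1,2$;
\item[(b)] for $k=1,2$, each of $\tilde f$ and $\tilde f/\gamma$ is within $e^{-n}$, in $L^2(I)$, of an $(L(n),k)$-packet.
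\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1. Splitting.} Let $\cT_l\phi$ be the Taylor polynomial of $\phi$ at $1$ of degree $l$. Put $\Gamma\phi=\int f\,\cT_{2n}\phi$. Then $|\Gamma\phi|\le Ce^n\max_{j\le2n}|\phi^{(j)}(1)|$. By Lemma \ref{lem:jet} and the Hahn--Banach theorem,
\[
\Gamma=\Gamma_1+\Gamma_2,\qquad\Gamma_k\phi=\sum_{l=0}^n\beta_{k,l}(A_k^l\phi)(1),\qquad\sum_{k,l}|\beta_{k,l}|\le n^{Cn},
\]
with real $\beta_{k,l}$. The functional $\Gamma_k$ vanishes on $\cH_k$.

Put $\xi=(x-1+2r)/r$. Then $\omega$ corresponds to $-1<\xi<1$, and $x=1$ to $\xi=2$. Let $D$ be the complex disc $|\xi|\le3$. Cauchy's inequality on $2l$ nested discs gives
\begin{equation}\label{eq:Cauchy}
|A_k^l\phi|\le(4l/r)^{2l}\sup_D|\phi|\qquad\text{on }|\xi|\le2,
\end{equation}
for $\phi$ holomorphic near $D$. In particular $|\Gamma_{i'}\phi|\le n^{Cn}\sup_D|\phi|$. Take $\nu=\lceil C'n\log n\rceil$, with $C'$ so large that $\nu\ge2n$ and $|\Gamma_{i'}\phi|\le r2^\nu\sup_D|\phi|$.

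{\it Step 2. Definition of $\tilde f$.} Let $Q$ be the polynomial of degree at most $\nu$ such that
\[
\int_\omega(1-\xi^2)^{2\nu}Q\phi\,dx=\Gamma_{i'}\phi
\]
for all polynomials $\phi$ of degree at most $\nu$. Taking $\phi=Q$ and using \eqref{eq:poly}, we get $\sup_D|Q|\le(2K_0)^\nu$. Hence $|(1-\xi^2)^{2\nu}Q|\le K^\nu$ on $D$. Put
\[
\tilde f=\chi_\omega(1-\xi^2)^{2\nu}Q,\qquad\gamma=K^{-2\nu}.
\]
Then $\tilde f\in H^{2\nu}_0(\omega)\subset\cD(A_k^\nu)$, and \eqref{eq:Cauchy} gives
\begin{equation}\label{eq:der}
\|\tilde f\|\le K^\nu,\qquad\|A_k^l\tilde f\|\le(4l/r)^{2l}K^\nu\quad(1\le l\le\nu,\ k=1,2).
\end{equation}

{\it Step 3. Proof of (a).} Let $\phi\in\cH_1\cup\cH_2$. On $\omega$ we have $|x-1|\le\rho K^{-4}$, so $|\phi-\cT_l\phi|\le K^{-4l}$ there. Also $\Gamma_{i'}\cT_\nu\phi=\Gamma_{i'}\phi$, because $\nu\ge2n$. Therefore
\[
\Big|\int\tilde f\phi-\Gamma_{i'}\phi\Big|\le K^{-3\nu},\qquad\Big|\int f\phi-\Gamma\phi\Big|\le e^nK^{-8n}.
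\]
On $\cH_i$ we have $\Gamma_{i'}=\Gamma$, and on $\cH_{i'}$ we have $\Gamma_{i'}=0$. This gives the first two bounds in (a). The third follows from \eqref{eq:der} with $l=1$.

{\it Step 4. Proof of (b).} Put $K_1=4e^2K^2/r$, $L(n)=K_1^2\nu$ and $\lambda_0=(K_1\nu)^2$. Then $K^{3\nu}\le e^{L(n)}$. Let $v$ be $\tilde f$ or $\tilde f/\gamma$, and let $g=P^k_{K_1\nu}v$. Thus $g=P^k_{L(n)}g$ and $\|g\|\le e^{L(n)}$.

For $\lambda,t\ge0$, comparing the series term by term gives
\[
\Big|e^{t\lambda}\chi_{\{\lambda\le\lambda_0\}}-\sum_{l<\nu}\frac{(t\lambda)^l}{l!}\Big|\le\Big(\frac\lambda{\lambda_0}\Big)^\nu e^{t\lambda_0}.
\]
If $t\le2/L(n)$, then $t\lambda_0\le2\nu$. So the spectral theorem and \eqref{eq:der} give
\[
\Big\|e^{-tA_k}g-\sum_{l<\nu}\frac{(-tA_k)^l}{l!}v\Big\|\le e^{2\nu}\Big(\frac4{rK_1}\Big)^{2\nu}K^{3\nu}\le e^{-2\nu}.
\]
The sum vanishes outside $\omega$ and equals $v$ at $t=0$. For large $n$ we have $e^{-2\nu}\le\min\{e^{-n},1/L(n)\}$. So $g$ is the required packet.
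\end{proof}

\subsection{Lack of null controllability}

In the variables of \eqref{eq:U}, $\cQ$ is the set of $q=(q_1,q_2)$ with $|q_i|\le\chi_{E_{i'}}$. For an interval $J$ put
\[
O_J(U)=\sum_{i=1}^2\|u_i\|_{L^2(G_i\times(E_i\cap J))}.
\]
Fix $q^0\in\cQ$. For $0\le s\le T$ and $X\in\HH$ define
\[
\cW(s,X)=\inf_{q\in\cQ}\Big\{O_{(s,T)}(U)+(1-\|U(T)\|)_++\|q-q^0\|_{L^1(s,T)}\Big\},
\]
where $U$ solves \eqref{eq:U} on $(s,T)$ with coupling $q$ and $U(s)=X$. We shall show that $\inf_X\cW(0,X)=0$ when $(B)$ fails.

Let $q\in\cQ$, and let $Y$ solve $Y'=\cA Y+\cB_qY+\mathcal R$ on $J=(s_0,s)$. By joining couplings at time $s$ and using the energy estimate, we get for all $X_0,X\in\HH$
\begin{equation}\label{eq:DP}
\begin{split}
\cW(s_0,X_0)\le{}&\cW(s,X)+O_J(Y)+\|q-q^0\|_{L^1(J)}\\
&+C\big(\|X_0-Y(s_0)\|+\|X-Y(s)\|+\|\mathcal R\|_{L^1(J;\HH)}\big).
\end{split}
\end{equation}
The energy estimate also shows that $\cW(s,\cdot)$ is Lipschitz, uniformly in $s$.

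Write $\cW_k(s,v)$ for $\cW(s,X)$ when $X$ has $k$th component $v$ and other component $0$. Let $Y$ have $k$th component $e^{(t-s_0)A_k}v$ and other component $0$. With $q=0$ we have $\mathcal R=0$. With $q=q^0$, the term $\mathcal R$ vanishes outside $E_k$ and $\|\mathcal R(t)\|\le\|v\|$. These two choices in \eqref{eq:DP} give
\begin{align}
\cW_k(s_0,v)&\le\cW_k(s,e^{|J|A_k}v)+C\sup_{0\le t\le|J|}\|e^{tA_k}v\|_{L^2(G_k)}+C|J|,\label{eq:hide}\\
\cW_k(s_0,v)&\le\cW_k(s,e^{|J|A_k}v)+C|E_k\cap J|^{1/2}\|v\|.\label{eq:pure}
\end{align}

We say that $\mathcal P(s,L,\e)$ holds if, for \emph{both} $k=1$ and $k=2$, there is an $(L,k)$-packet $g_k$ with $\cW_k(s,g_k)\le\e$. The next proposition carries this property backward in time.

\begin{proposition}\label{prop:step}
There are $C$ and $L_0$ with the following property. If $L\ge L_0$, $0<s\le T$ and $\mathcal P(s,L,\e)$ holds, then one of the following is true.
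\begin{itemize}
\item[(1)] $\inf_X\cW(0,X)\le\e+C/L$.
\item[(2)] There are $\ell\in(0,s)$, $L^*\in[2L,\,C\ell L^2\log L]$ and an open interval $J\subset(s-\ell,s-\ell/2)$ such that $\mu(J)=e^{-L^3}$ and $\mathcal P(s-\ell,L^*,\e+C/L)$ holds.
\end{itemize}
\end{proposition}

\begin{proof}
Let $g_1,g_2$ be the given packets. Put $h=1/L$ and $\eta=e^{-L^3}$. If $s\le h$, then (1) follows from \eqref{eq:hide} with $v=e^{-sA_1}g_1$. So assume $s>h$.

{\it Step 1. Choice of the new time.} For $0\le t\le s-h$ let $J(t)=(t,\min\{t+h,s-h\})$. The function $\mu(J(t))$ is continuous and vanishes at $t=s-h$. Let $s^*$ be the largest $t$ at which it equals $\eta$, and let $s^*=0$ if there is none. Then
\begin{equation}\label{eq:thin}
\mu(J(t))\le\eta\qquad\text{for }s^*\le t\le s-h .
\end{equation}
Put $\ell=s-s^*\ge h$ and $J=J(s^*)$. The distance from $J$ to $s$ is $\max\{\ell-h,h\}\ge\ell/2$.

Let $n=\lceil C_2\ell L^2\rceil\ge C_2L$, where $C_2\ge3$ is a large constant, and let $L^*=L(n)$. Then $2L\le L^*\le C\ell L^2\log L$. We shall prove $\mathcal P(s^*,L^*,\e+C/L)$. This gives (1) if $s^*=0$, and (2) otherwise.

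By Lemma \ref{lem:semi}, if $C_2$ is large, every $v\in L^2(\omega)$ with $[v]_k\le e^{-n}$ satisfies
\begin{equation}\label{eq:null}
\|e^{tA_k}v\|_{L^2(G_k)}\le\frac1L\quad(0\le t\le T),\qquad\|e^{tA_k}v\|\le\frac1L\quad(h\le t\le T).
\end{equation}

{\it Step 2. The case $\ell\le2h$.} Fix $k$. Put $v=e^{-\ell A_k}g_k$ and $f=\chi_\omega v$. Then $\|f\|\le e^{3L}\le e^n$ and $\|f-v\|\le1/L$. Take $\tilde f$ from Proposition \ref{prop:packet} with $i=k$. For $0\le t\le\ell$,
\[
e^{tA_k}\tilde f=e^{-(\ell-t)A_k}g_k+e^{tA_k}(f-v)+e^{tA_k}(\tilde f-f).
\]
By \eqref{eq:null} and the definition of a packet, this has norm at most $3/L$ in $L^2(G_k)$. At $t=\ell$ it is within $2/L$ of $g_k$ in $L^2(I)$. So \eqref{eq:hide} gives $\cW_k(s^*,\tilde f)\le\e+C/L$. By Proposition \ref{prop:packet}(b) we may replace $\tilde f$ by an $(L^*,k)$-packet. This settles the case $\ell\le2h$.

{\it Step 3. The case $\ell>2h$: the component that is hardly observed.} For $s^*\le t\le s-2h$ the interval $J(t)$ has length $h>2\eta$. By \eqref{eq:thin} and continuity, there is one index $i$ such that $|E_i\cap J(t)|\le\eta$ for all these $t$. Hence
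\[
\eta':=|E_i\cap(s^*,s-h)|\le(1+TL)e^{-L^3}.
\]
Since $L^*\le CL^2\log L$, for large $L$ we have
\begin{equation}\label{eq:eta}
e^{2L^*}\sqrt{\eta'}\le1/L .
\end{equation}
Put $g=e^{-\ell A_i}g_i$, so that $\|g\|\le e^{2\ell L^2}\le e^{L^*}$. Apply \eqref{eq:hide} on $(s-h,s)$ and \eqref{eq:pure} on $(s^*+h,s-h)$. This gives
\begin{equation}\label{eq:g}
\cW_i(s^*+h,e^{hA_i}g)\le\e+C/L .
\end{equation}

Next we replace $g$ by a function supported in $\omega$. Let $\Lambda=C_1\ell L^2$ with $C_1\ge2$. By Lemma \ref{lem:spec}, $P^i_\Lambda\chi_\omega P^i_\Lambda\ge e^{-C\Lambda}$ on the range of $P^i_\Lambda$, and this range contains $g$. Put
\[
f=\chi_\omega(P^i_\Lambda\chi_\omega P^i_\Lambda)^{-1}g .
\]
Then $P^i_\Lambda f=g$ and $\|f\|\le e^{C_0\Lambda}$, with $C_0$ independent of $C_1$. Take $C_1=C_0+2$, and require $C_2\ge C_0C_1$. Then $\|f\|\le e^n$. Since $h\Lambda\ge C_1$,
\[
\|e^{hA_i}(f-g)\|\le e^{C_0\Lambda-h\Lambda^2}\le e^{-\Lambda}\le1/L .
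\]

Take $\tilde f$ and $\gamma$ from Proposition \ref{prop:packet}, for this $f$ and $i$. By \eqref{eq:null} and \eqref{eq:g},
\begin{equation}\label{eq:target}
\cW_i(s^*+h,e^{hA_i}\tilde f)\le\e+C/L .
\end{equation}
Now \eqref{eq:pure} on $(s^*,s^*+h)$ and \eqref{eq:eta} give $\cW_i(s^*,\tilde f)\le\e+C/L$.

{\it Step 4. The case $\ell>2h$: the other component.} Note that $\gamma\le e^{-n}\le h$. On $(s^*,s^*+h)$ use the coupling
\[
q_i=\chi_{E_{i'}\cap(s^*,s^*+\gamma)},\qquad q_{i'}=0 .
\]
It belongs to $\cQ$, and $\|q-q^0\|_{L^1(s^*,s^*+h)}\le C/L$. Start from $u_i(s^*)=0$ and $u_{i'}(s^*)=\tilde f/\gamma$.

Then $u_{i'}(s^*+t)=e^{tA_{i'}}\tilde f/\gamma$. By Proposition \ref{prop:packet}(a) and \eqref{eq:null}, this has norm at most $1/L$ in $L^2(G_{i'})$ for all $t$, and in $L^2(I)$ at $t=h$. The other component is
\[
u_i(s^*+t)=\frac1\gamma\int_0^{\min\{t,\gamma\}}\chi_{E_{i'}}(s^*+\tau)\,e^{(t-\tau)A_i}e^{\tau A_{i'}}\tilde f\,d\tau .
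\]
Its norm is at most $\|\tilde f\|$, so its observation is at most $\sqrt{\eta'}\,\|\tilde f\|\le1/L$. For $0\le\tau\le\gamma$,
\[
\|e^{\tau A_{i'}}\tilde f-e^{\tau A_i}\tilde f\|\le\gamma\big(\|A_1\tilde f\|+\|A_2\tilde f\|\big)\le2e^{-n}.
\]
Using \eqref{eq:eta} once more, we get
\[
\|u_i(s^*+h)-e^{hA_i}\tilde f\|\le2e^{-n}+\eta'\|\tilde f\|/\gamma\le C/L .
\]
So \eqref{eq:DP} and \eqref{eq:target} give $\cW_{i'}(s^*,\tilde f/\gamma)\le\e+C/L$.

By Proposition \ref{prop:packet}(b), we may replace $\tilde f$ in Step 3 by an $(L^*,i)$-packet, and $\tilde f/\gamma$ by an $(L^*,i')$-packet. This proves $\mathcal P(s^*,L^*,\e+C/L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
{\it Step 1.} For $k=1,2$ fix $f_k\in L^2(\omega)$ with $\|e^{TA_k}f_k\|=2$. Apply Proposition \ref{prop:packet} to $f_k$, with $i=k$ and $n$ large. By Lemma \ref{lem:semi},
\[
\|\tilde f_k\|\ge\|e^{TA_k}\tilde f_k\|\ge2-Ce^{-n}.
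\]
So there is an $(L(n),k)$-packet of norm at least $1$. Thus $\mathcal P(T,L_1,0)$ holds with $L_1=L(n)$, which can be taken arbitrarily large.

{\it Step 2.} Apply Proposition \ref{prop:step} repeatedly, starting from $s_1=T$ and $L_1$. Suppose that alternative (1) never occurs. We then get times $s_{j+1}=s_j-\ell_j>0$, numbers $L_j$ and intervals $J_j\subset(s_{j+1},s_j-\ell_j/2)$ with
\[
2L_j\le L_{j+1}\le C\ell_jL_j^2\log L_j,\qquad\mu(J_j)=\exp(-L_j^3).
\]
For large $L_1$ we have $L_{j+1}\le L_j^3$, so $\log\log L_j=O(j)$. The positive numbers $x_j=2^{-j}\log L_j$ therefore satisfy
\[
x_{j+1}+2^{-j-1}\log(T/\ell_j)\le x_j+O(j2^{-j}).
\]
Summing, we see that $(x_j)$ is bounded and that $\sum2^{-j}\log(T/\ell_j)<\infty$.

The bound on $x_j$ gives $\mu(J_j)\ge\exp(-e^{R_02^j})$ with $R_0=3\sup_jx_j$. Moreover $J_{j+1}$ lies to the left of $J_j$, at distance at least $\ell_{j+1}/2$. So $(B)$ holds, contrary to the hypothesis.

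Hence alternative (1) occurs after finitely many steps, and $\inf_X\cW(0,X)\le\sum_jC/L_j\le2C/L_1$. Letting $L_1\to\infty$, we obtain
\begin{equation}\label{eq:zero}
\inf_X\cW(0,X)=0\qquad\text{for every }q^0\in\cQ .
\end{equation}

{\it Step 3.} For an integer $j\ge1$, let $\cQ_j$ be the set of $q\in\cQ$ such that $\|U(T)\|\le j\,O_{(0,T)}(U)$ for all solutions of \eqref{eq:U}. For fixed $U(0)$, the solution in $C([0,T];\HH)$ depends continuously on $q\in\cQ$. So $\cQ_j$ is closed.

Let $q^0\in\cQ$ and $0<\e<1/(j+1)$. By \eqref{eq:zero} there are $q\in\cQ$ within $\e$ of $q^0$ and a solution with $O_{(0,T)}(U)\le\e$ and $\|U(T)\|\ge1-\e$. This $q$ is not in $\cQ_j$. So $\cQ_j$ has empty interior. By Baire's theorem, $\cQ\setminus\bigcup_j\cQ_j$ is a dense $G_\delta$ set.

Finally, by \eqref{eq:dual} and the closed graph theorem, null controllability with $L^2$ controls implies an $L^2$ observability inequality, that is, $q\in\bigcup_j\cQ_j$. The theorem follows.
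\end{proof}

\subsection{The criterion and segmented time intervals}

We return to the original time variable.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:pos} shows that (iii) implies (i). Clearly (i) implies (ii). Theorem \ref{thm:neg} shows that (ii) implies (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Put $\ell_j=t_{j+1}-t_j$ and $J_j=(t_{j+1}-\ell_j/3,\ t_{j+1}+\ell_{j+1}/3)$. Then $\Delta_j=\ell_{j+1}/3$ and $\mu(J_j)=\min\{\ell_j,\ell_{j+1}\}/3$. The convergence of the series gives $\ell_j\ge e^{-C2^j}$. So $(B)$ holds, and Theorem \ref{thm:pos} applies.

(2) Suppose that $(B)$ holds. Each $J_j$ contains a switching time, since $\mu(J_j)>0$. So there are infinitely many switching times, and $J_j$ contains some $t_i$ with $i\ge j$. Hence $\Delta_j\le T-t_j$, and $\sum2^{-j}\log(1/(T-t_j))<\infty$. Thus $(B)$ fails in both situations of (2), and Theorem \ref{thm:neg} applies.
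\end{proof}

\end{document}
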